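# Ensemble Learned Bloom Filters with Independent Oracles: One Rounding Is Simpler than Three

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble learned Bloom filter (ELBF) divides a space budget among several learned oracles and their backup filters. For independent oracles, the main theorem of Lin and Chen (2025) states that their algorithm comes within $\epsilon$ of the optimal false positive rate using at most $1+\delta$ times the budget. We show that this statement is false as printed, because it does not restrict the algorithm's stepsize. We then prove the full guarantee, with $\epsilon=0$ and no additional hypothesis, for a simplified algorithm that has no stepsize. The proof consists of one standard rounding step and uses only that more space never makes a branch worse. We also give a short proof for the original algorithm. It meets the additive guarantee with the original scaling factors once the stepsize satisfies an explicit bound depending on the oracles.

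## 1. Introduction

A Bloom filter (BF) answers membership queries in little space, with occasional false positives and no false negatives (Bloom, 1970). A learned Bloom filter first consults a trained classifier, called an oracle, and stores in a backup BF only the members that the oracle rejects (Kraska et al., 2018). Mitzenmacher (2018) analyzed its false positive rate (FPR) and introduced the sandwiched variant. Several later designs are configured by dynamic programming. Vaidya et al. (2021) used it to partition the oracle's scores, Sato and Matsui (2024) accelerated that computation by matrix searching, and Sato and Matsui (2025) used it to balance model size against filter size in a cascade.

Lin and Chen (2025) introduced ELBFs, in which each of several oracles has its own backup BF. To select the oracles and size the filters, they derive the optimal sizes as functions of a Lagrange multiplier. They scan the multiplier with a stepsize $\Delta$ and solve a Knapsack instance at each step. Their Theorem 3.2 asserts that the result is $(\epsilon,\delta)$-optimal. Its proof, the only one we know of, has to control three roundings: of the multiplier, of the values, and of the weights. This suggests a question.

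> **Q**: Which of the three roundings does the guarantee need?

Only the rounding of space is needed. Moreover, the rounding of the multiplier makes the printed theorem false, so that statement cannot be proved verbatim. We establish the following results for independent oracles.

- **The full guarantee, for a simplified algorithm (Theorem 3.1).** One dynamic program achieves an FPR no larger than the optimum, in at most $1+\delta$ times the budget. Its proof needs no Lagrangian, no optimality conditions, no formula for the filter sizes and no rounding of values.
- **A counterexample to the printed statement (Proposition 4.1).** For every stepsize, there are two oracles on which the original algorithm returns FPR $1$, while the optimum is below $1/4$.
- **A corrected theorem for the original algorithm (Theorem 4.2).** We bound its error for every stepsize. For small enough stepsize, the original scaling factors give additive error $\epsilon$. They do not in general give a factor $1+\epsilon$ (Proposition 4.3).

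The tools are classical. Our recurrence is the allocation recurrence of Bellman (1957), which here solves a multiple-choice Knapsack problem (Sinha & Zoltners, 1979). Rounding sizes up and enlarging the capacity by the number of items is standard resource augmentation; it appears in this form in Khan et al. (2021, Section 2.2). Related approximation schemes are due to Ibarra and Kim (1975) and, for concave profits, Hochbaum (1995). Lin and Chen themselves use a grouped Knapsack inside their scan to choose among versions of an oracle (their Appendix F.1). Our observation is that the filter sizes can be chosen in the same way, which makes the scan unnecessary.

## 2. Technical Preliminaries

We write $p_i$ and $q_i$ for the quantities $F_{P,i}$ and $F_{N,i}$ of Lin and Chen. All sizes are in bits per stored item.

### 2.1. Ensemble Learned Bloom Filters

The pool $\mathcal O=\{1,\dots,n_0\}$ consists of mutually independent oracles. Oracle $i$ has size $L_i\ge0$, false positive rate $p_i\in(0,1)$ and false negative rate $q_i\in(0,1]$. Together with a backup BF of size $b\ge0$, it forms a *branch* with FPR

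$$f_i(b)=p_i+(1-p_i)\alpha^{b/q_i},\qquad \alpha\approx0.6185. \tag{1}$$

This function decreases from $f_i(0)=1$ towards $p_i$. Lin and Chen represent a plain BF by a *dumb oracle*, which has $L_i=0$, $q_i=1$ and $p_i$ close to $0$.

A *configuration* is a set $\mathcal A\subseteq\mathcal O$ with sizes $b_i\ge0$ for $i\in\mathcal A$. Its FPR and space are

$$F=\prod_{i\in\mathcal A}f_i(b_i),\qquad S=\sum_{i\in\mathcal A}(L_i+b_i).$$

*Problem 1.* Given a budget $T>0$, minimize $F$ subject to $S\le T$.

The minimum exists by compactness, and we denote it by $F^*$.

**Definition 2.1.** A configuration with $S\le(1+\delta)T$ is *additively $(\epsilon,\delta)$-optimal* if $F\le F^*+\epsilon$, and *multiplicatively $(\epsilon,\delta)$-optimal* if $F\le(1+\epsilon)F^*$.

The second property implies the first. We treat both because Lin and Chen's definition asks for an FPR "within $\epsilon$" of the optimum, while their proof aims at a factor $1+\epsilon$.

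### 2.2. The Multiplier Scan

This subsection is used only for the results of Section 4. For $c>0$, put

$$u_i(c)=\frac{1-cq_i}{p_i},$$

and call oracle $i$ *admissible at $c$* if $u_i(c)\ge1$. For such an oracle, equations (9) and (10) of Lin and Chen prescribe the size

$$b_i(c)=q_i\log_\alpha\frac{cq_ip_i}{(1-cq_i)(1-p_i)},\qquad\text{for which}\qquad f_i(b_i(c))=\frac1{u_i(c)}. \tag{2}$$

The second identity follows by substitution in (1). The size $b_i(c)$ is nonnegative and decreases in $c$. For an inadmissible oracle the formula is negative or undefined. The original pseudo-code does not address this case. Since sizes must be nonnegative, we leave such an oracle out at that $c$.

We call their Algorithm 1 **SCAN**. It takes a stepsize $\Delta>0$ and scaling factors $\theta_1,\theta_2>0$. It visits $c=\Delta,2\Delta,\dots$, ending with the first value above $\max_i(1-p_i)/q_i$. At each $c$, it solves the 0/1 Knapsack problem on the admissible oracles with

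$$\text{values }\lceil\theta_1\ln u_i(c)\rceil,\qquad \text{weights }\lfloor\theta_2(L_i+b_i(c))\rfloor,\qquad \text{capacity }\lceil\theta_2T\rceil. \tag{3}$$

It returns a set of greatest value over all visited $c$, with the corresponding sizes $b_i(c)$. Their Theorem 3.2 claims that this output is $(\epsilon,\delta)$-optimal whenever

$$\theta_1\ge\frac{n_0}{\epsilon}\qquad\text{and}\qquad\theta_2\ge\frac{n_0+1}{T\delta}. \tag{4}$$

## 3. Configuring ELBFs by Rounding Space

This section obtains the guarantee without the multiplier. We first describe a branch by the space it receives, and then optimize the division of space.

### 3.1. Design

Suppose that branch $i$ receives total space $x\ge0$. If the oracle does not fit, we omit the branch. Otherwise, we store the oracle and give the remainder to its backup BF. The branch then contributes to the FPR the factor

$$\varphi_i(x)=\begin{cases}1,&x<L_i,\\ f_i(x-L_i),&x\ge L_i.\end{cases}$$

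One number per oracle thus decides both its selection and its filter size. The approximation guarantee uses just one property of $\varphi_i$: it is nonincreasing.

### 3.2. Optimization

We hand out space in units of $1/\theta_2$ and allow one spare unit per oracle. That is, we solve

$$\min\ \prod_{i=1}^{n_0}\varphi_i(k_i/\theta_2)\quad\text{over integers }k_i\ge0\text{ with }\sum_{i=1}^{n_0}k_i\le K\triangleq\lfloor\theta_2T\rfloor+n_0. \tag{5}$$

The algorithm below solves (5) exactly. Indeed, line 2 tries every allocation $j$ to branch $i$. By induction, $D_i(k)$ is therefore the least product that the first $i$ branches can attain with at most $k$ units.

---

**Algorithm ALLOCATE**

**Input:** pool $\mathcal O$, budget $T$, scaling factor $\theta_2$

**Output:** selected oracles $\mathcal A$, backup sizes $\mathbf b$

1. Set $K\leftarrow\lfloor\theta_2T\rfloor+n_0$, and $D_0(k)\leftarrow1$ for $0\le k\le K$.
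2. For $i=1,\dots,n_0$ and $k=0,\dots,K$, set $D_i(k)\leftarrow\min_{0\le j\le k}\varphi_i(j/\theta_2)\,D_{i-1}(k-j)$.
3. Trace the minimizers back from $D_{n_0}(K)$ to obtain $k_{n_0},\dots,k_1$.
4. Return $\mathcal A=\{i:k_i/\theta_2\ge L_i\}$ and $b_i=k_i/\theta_2-L_i$ for $i\in\mathcal A$.

---

The spare units pay for rounding every share of an optimal configuration up, and rounding up cannot increase the FPR. This is the whole argument for the following theorem, and Appendix A writes it out.

**Theorem 3.1.** *For any pool of independent oracles, any $\delta>0$ and any $\theta_2\ge n_0/(T\delta)$, ALLOCATE returns a configuration with*

$$F\le F^*\qquad\text{and}\qquad S\le(1+\delta)T.$$

*In particular, under (4) its output is $(\epsilon,\delta)$-optimal in both senses.*

We finish with the running time, counting real arithmetic, logarithms and exponentials at unit cost. Take $\delta\le1$ and $\theta_2=n_0/(T\delta)$, so that $K\le2n_0/\delta$. As written, ALLOCATE takes $O(n_0K^2)=O(n_0^3/\delta^2)$ time. Standard matrix searching reduces this to $O(n_0^2/\delta)$ (Appendix D). The bound stated for SCAN is $O(n_0^2/(\delta\Delta))$.

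## 4. Configuring ELBFs by Scanning the Multiplier

We now return to the original algorithm. Appendix A of Lin and Chen rounds the optimal $c$ down to the grid and asserts that the optimal set of oracles remains feasible. However, decreasing $c$ enlarges every backup filter, and (4) does not limit the enlargement. The following proposition, proved in Appendix C, shows that this gap cannot be closed.

**Proposition 4.1.** *Let $T=2$ and $\epsilon=\delta=0.01$. For every $\Delta>0$, there is a pool of two oracles, one of them dumb, such that $F^*<1/4$ and SCAN returns $F=1$ for all $\theta_1,\theta_2$ satisfying (4).*

This covers the setting $\Delta=0.1$, $\epsilon=\delta=0.01$ of their experiments. It concerns the worst-case guarantee and does not bear on their measurements.

A correct theorem must therefore tie the stepsize to the pool. Put

$$R=\sum_{i\in\mathcal O}\frac{q_i}{p_i}.$$

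If we round $c$ *up*, the filters shrink and feasibility is immediate. The price is a factor of at most $e^{R\Delta}$ in the FPR. Appendix B combines this step with Lin and Chen's optimality condition and scaling estimates, which we rederive.

**Theorem 4.2.** *For any pool of independent oracles, any $\epsilon,\delta,\Delta,\theta_1>0$ and any $\theta_2\ge(n_0+1)/(T\delta)$, the output of SCAN satisfies*

$$F\le e^{\,n_0/\theta_1+R\Delta}\,F^*\qquad\text{and}\qquad S\le(1+\delta)T. \tag{6}$$

*It is additively $(\epsilon,\delta)$-optimal if (4) holds and $\Delta\le\epsilon^2/(2R)$. It is multiplicatively $(\epsilon,\delta)$-optimal if $n_0/\theta_1+R\Delta\le\ln(1+\epsilon)$.*

The order $1/R$ in the bound on the stepsize cannot be improved: the examples for Proposition 4.1 include pools with arbitrarily large $R$ that fail at $\Delta=15/R$. The multiplicative conclusion also needs a larger $\theta_1$ than (4) provides, however small the stepsize. This too is proved in Appendix C.

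**Proposition 4.3.** *For every $\epsilon>0$, there are $T,\delta>0$ and a pool containing a dumb oracle such that SCAN with $\theta_1=n_0/\epsilon$ returns $F>(1+\epsilon)F^*$ for every $\Delta\le1$ and every $\theta_2$ satisfying (4).*

## 5. Extensions and Variants

Theorem 3.1 does not depend on the form of (1). Suppose only that branch FPRs multiply and branch sizes add. Let $\varphi_i(x)$ be the least FPR that branch $i$ attains in space at most $x$, where omitting the branch gives $1$. This function is nonincreasing by definition. The proof therefore applies unchanged when line 4 returns the branch designs attaining these values.

This covers a dumb oracle with $p_i=0$ exactly. It also covers oracles with finitely many versions and sandwiched branches (Lin & Chen, 2025, Appendices F.1 and F.2). The cost is $n_0(K+1)$ evaluations of the functions $\varphi_i$ and $O(n_0K^2)$ further operations. We make no claim about correlated oracles, whose branch FPRs need not multiply.

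## 6. Conclusion

For independent oracles, rounding the space of each branch is enough to match the optimal FPR within $1+\delta$ times the budget. This gives the guarantee sought by Lin and Chen with a simpler algorithm and a simpler proof. Their own algorithm does not satisfy the printed theorem, but it satisfies the additive version once the stepsize is small enough for the given pool.

## A. Proof of Theorem 3.1

*Proof.* The output has space $S\le K/\theta_2\le T+n_0/\theta_2\le(1+\delta)T$, and its FPR $F$ is the minimum in (5).

Let $x_i$ be the total space of branch $i$ in an optimal solution of Problem 1, with $x_i=0$ if oracle $i$ is unused. The integers $k_i=\lceil\theta_2x_i\rceil$ sum to at most $\theta_2T+n_0$, hence to at most $K$. They are therefore feasible in (5). Since each $\varphi_i$ is nonincreasing,

$$F\le\prod_{i}\varphi_i(k_i/\theta_2)\le\prod_{i}\varphi_i(x_i)=F^*.\qquad\square$$

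## B. Proof of Theorem 4.2

*Proof.* Each rounding in (3) changes a number by less than $1$. Hence $\theta_2S\le\theta_2T+1+n_0$, which gives the space bound. For the same reason, (2) shows that the Knapsack value $V$ of the output satisfies

$$V\le\theta_1\ln(1/F)+n_0. \tag{7}$$

Take an optimal configuration $(\mathcal A,\mathbf b)$. Discard the branches with $b_i=0$, which contribute a factor $1$. If none remains, then $F\le1=F^*$ and (6) holds. Otherwise, differentiating (1) gives

$$(\ln f_i)'(b)=\ln\alpha\cdot\frac{1-p_i/f_i(b)}{q_i}. \tag{8}$$

The derivatives at $b=b_i$ are equal for all $i\in\mathcal A$, since otherwise moving a little space between two branches would lower the FPR. Write their common value as $c\ln\alpha$. For $i\in\mathcal A$, we then have $0<c<(1-p_i)/q_i$ and $f_i(b_i)=1/u_i(c)$, so $b_i=b_i(c)$.

Let $c'=\Delta\lceil c/\Delta\rceil$, which SCAN visits. Let $\mathcal A'$ consist of the members of $\mathcal A$ that are admissible at $c'$. They satisfy $b_i(c')\le b_i(c)$, so $\mathcal A'$ fits in the Knapsack at $c'$. Thus

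$$V\ge\theta_1\sum_{i\in\mathcal A'}\ln u_i(c'). \tag{9}$$

For each $i\in\mathcal A$,

$$u_i(c)\le u_i(c')+\Delta q_i/p_i\le\max\{1,u_i(c')\}\,e^{\Delta q_i/p_i}.$$

Taking logarithms, summing, and applying (9) and (7), we obtain

$$\ln\frac1{F^*}\le\sum_{i\in\mathcal A'}\ln u_i(c')+R\Delta\le\ln\frac1F+\frac{n_0}{\theta_1}+R\Delta.$$

This proves (6) and the multiplicative conclusion.

The additive conclusion is trivial for $\epsilon\ge1$. For $\epsilon<1$, its hypotheses bound the exponent in (6) by $\epsilon+\epsilon^2/2\le-\ln(1-\epsilon)$. Hence $F-F^*\le\epsilon F\le\epsilon$. $\square$

## C. Proofs of Propositions 4.1 and 4.3

Both proofs use the space bound in (6) and the inequality $f_i(b)\ge\max\{p_i,\alpha^{b/q_i}\}$, which follows from (1).

*Proof of Proposition 4.1.* Take $(L_1,q_1)=(0,1)$ and $(L_2,q_2)=(1/2,1/2)$. Let $\gamma$ be the least positive number of the form $1-k\Delta q_i$, where $k\ge0$ is an integer and $i\in\{1,2\}$. Choose any positive $p_1,p_2\le\min\{0.01,\gamma/5\}$. Oracle 2 with $b_2=3/2$ fits the budget, so

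$$F^*\le0.01+\alpha^3<1/4.$$

Suppose that SCAN selects oracle $i$ at a grid point $c$. By (2), that branch has FPR $p_i/(1-cq_i)\le p_i/\gamma\le0.2$. But $S\le2.02$ forces $b_i/q_i\le3.04$, so the same FPR is at least $\alpha^{3.04}>0.23$. This is a contradiction. SCAN therefore selects nothing, and $F=1$. $\square$

Falling back on a plain BF would not rescue the guarantee, since $\alpha^{2.02}>0.37$. If $\Delta=1/N$ for an integer $N\ge10$, then $\gamma=\Delta/2$. We may then take $p_1=p_2=\Delta/10$, which gives $R\Delta=15$. In particular, $p_1=p_2=0.01$ is a counterexample for $\Delta=0.1$.

*Proof of Proposition 4.3.* Choose an integer $m\ge5$ with $e^{\epsilon(m-4)/(m+2)}>1+\epsilon$. Put

$$n_0=m+2,\qquad\theta_1=n_0/\epsilon,\qquad T=1/\theta_1,\qquad\delta=1/(5m).$$

The pool consists of:

- a dumb oracle;
- $m$ small oracles, each with size $T/(2m)$ and false positive rate $e^{-T/m}$;
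- one large oracle, with size $T-T/(4m)$ and false positive rate $e^{-(m-2)T}$.

The last $m+1$ oracles have a common false negative rate $q$. As $q\to0$, the large oracle given the whole budget attains an FPR tending to $e^{-(m-2)T}<e^{-2T}/(1+\epsilon)$. For a small oracle, $u_i(c)\to e^{T/m}$ and $b_i(c)\to0$, uniformly for $c\in[1,2]$. We can thus fix $q>0$ so that $(1+\epsilon)F^*<e^{-2T}$, and so that every small oracle has $u_i(c)>1$ and $b_i(c)\le T/(2m)$ on $[1,2]$.

Since $\Delta\le1$, SCAN visits a point of $[1,2]$. All the small oracles fit there together, and each has value at least $1$. The output therefore has value at least $m$.

The large oracle always has value at most $m-2$. If the dumb oracle is in the output, its branch has FPR at least $\alpha^{(1+\delta)T}\ge e^{-T}$, so its value is at most $1$. The large oracle and a small one together exceed the space $(1+\delta)T$. An output containing the large oracle would thus have value at most $m-1$, which is impossible.

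The output consequently uses only the other oracles, and

$$F\ge e^{-T}\bigl(e^{-T/m}\bigr)^m=e^{-2T}>(1+\epsilon)F^*.\qquad\square$$

## D. A Faster Implementation of ALLOCATE

This appendix concerns only the running time. We use the following consequence of the matrix-searching algorithm of Aggarwal et al. (1987), stated as Lemma 3.2 in the arXiv version of Axiotis and Tzamos (2019).

*Given a real sequence $a_0,\dots,a_M$ and a concave sequence $g_0,\dots,g_N$, all the numbers $\max_{r+s=t}(a_r+g_s)$ for $0\le t\le M+N$ can be computed in $O(M+N)$ time.*

Fix $i$ and put $\ell=\lceil\theta_2L_i\rceil$. In line 2 of ALLOCATE, the terms with $j<\ell$, if any, have minimum $D_{i-1}(k)$, because $D_{i-1}$ is nonincreasing. If $\ell\le K$, handle the remaining terms by setting

$$a_r=-\ln D_{i-1}(r)\quad(0\le r\le K),\qquad g_s=-\ln f_i\!\left(\frac{\ell+s}{\theta_2}-L_i\right)\quad(0\le s\le K-\ell).$$

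The derivative in (8) increases in $b$, so $g$ is concave. For $k\ge\ell$, the minimum over $\ell\le j\le k$ equals

$$\exp\Bigl(-\max_{r+s=k-\ell}(a_r+g_s)\Bigr).$$

Each row $D_i$ therefore takes $O(K)$ time. Tracing back also takes $O(K)$ time per row, by trying every $j$. The total is $O(n_0K)$, which is $O(n_0^2/\delta)$ for $\theta_2=n_0/(T\delta)$ and $\delta\le1$.
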